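\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}

\title{\bf How Similar Must Priorities Be?\\ Stable Matching in Large Random Markets with Siblings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When siblings apply to daycare centers together, a stable matching may fail to exist. Sun, Yokoyama and Yokoo showed that one exists with high probability in a random market with $n$ children and $m=\Omega(n)$ daycares, if priorities follow a Mallows model with dispersion $\phi=O(\log n/n)$. Their model has families of bounded size, short independent preference lists, and a reference ordering that almost never separates siblings.

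We prove that, in the same model, $m(1-\phi)\to\infty$ is enough. This covers every fixed $\phi<1$ and allows $\phi\to1$. If a constant fraction of the children have no siblings, the assumption $m=\Omega(n)$ can also be dropped, whatever the quotas. With high probability the stable matching is unique and is found by a serial dictatorship.

We also prove a matching lower bound. Suppose that $m=\Theta(n)$, constant fractions of the children have and do not have siblings, a constant fraction of the quotas are positive and bounded, lists have length at least two, and families accept only placements of all their children. Then the probability that no stable matching exists is $\Theta(\min\{1,\phi/((1-\phi)m)+\delta\})$, where $\delta$ is the probability that a family is split in the reference ordering.
\end{abstract}

\section{Introduction}

Stability is the usual requirement on the outcome of a centralized matching market: no applicant should be refused a seat that is vacant or is held by someone of lower priority. The requirement can be impossible to meet when applicants have joint preferences, as couples do in medical labor markets \citep{Roth84}. Large-market theory shows that such failures are rare when couples form a rapidly vanishing share of the applicants \citep{KPR13,ABH14}.

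Daycare markets need a different explanation. In the Japanese data of \citet{SYY25}, roughly $15\%$ to $20\%$ of the children apply with a sibling, and every instance nevertheless has a stable matching. Those authors attribute this to the similarity of the daycares' priorities. They draw each priority ordering from a Mallows model with dispersion $\phi$, where $\phi\to0$ gives identical orderings and $\phi=1$ gives independent uniform ones. Their main theorem states that, with $n$ children and $m$ daycares, a stable matching exists with probability tending to one if
\[
\phi=O(\log n/n),\qquad m=\Omega(n),\qquad \delta=n^{-1-\varepsilon}.
\]
Here $\delta$ is the probability that a family's children are placed separately in the reference ordering, and $\varepsilon>0$ is fixed. These conditions are demanding. For example, the experiments in that paper almost always find a stable matching for $\phi$ as large as $0.9$.

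In this paper, we determine how much similarity is needed. We keep the other features of the model: family sizes, list lengths and differences in daycare popularity are bounded, and children draw their lists independently. The answer is expressed by
\[
w=\frac{\phi}{(1-\phi)\,m}.
\]
Roughly, $\phi/(1-\phi)$ is the number of places by which a daycare moves a child, and $m$ is the number of places between successive applicants to one daycare.

Our contributions are the following.

First, for $m=\Omega(n)$, we show that a stable matching exists with probability $1-O(w+\delta)$ (Theorem~\ref{thm:main}(a)). Thus $\phi=O(\log n/n)$ can be replaced by $m(1-\phi)\to\infty$, and $\delta=n^{-1-\varepsilon}$ by $\delta\to0$.

Second, we remove the assumption $m=\Omega(n)$ when a constant fraction of the children have no siblings. For any number of daycares and any quotas, a stable matching then exists with probability at least $1-O(w)-n\delta$ (Theorem~\ref{thm:main}(b)). In both results, with the stated probability, the stable matching is unique, is Pareto efficient for the families, and is computed by a serial dictatorship.

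Third, we prove a lower bound for markets with constant fractions of both kinds of children, a constant fraction of bounded positive quotas, lists of length at least two, and families that accept only placements of all their children (Theorem~\ref{thm:lower}). If such a market has $m=\Theta(n)$, the probability of non-existence is $\Theta(\min\{1,w+\delta\})$ for all $\phi$ and $\delta$. It therefore tends to zero \emph{if and only if} $n(1-\phi)\to\infty$ and $\delta\to0$ (Corollary~\ref{cor:iff}).

\section{Related Work}

\citet{Ronn90} proved that deciding whether a market with couples has a stable matching is NP-hard, and \citet{BIS11} proved this for hospitals that share one ranking. Existence can be restored by restricting the couples' preferences \citep{KlKl05} or by adjusting capacities \citep{NgVo18}. For siblings, \citet{ACSY26} study weaker properties that can be guaranteed in every instance.

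\citet{KPR13} proved existence in large random markets with few couples, and \citet{ABH14} extended this to $n^{1-\epsilon}$ couples. The latter proof shows that a directed graph on the couples is acyclic and inserts the couples in topological order. We borrow this idea, with a different graph. \citet{ABH14} also gave markets with a linear number of couples in which existence fails with constant probability. Our lower bound is a quantitative counterpart for correlated priorities.

The closest work is \citet{SYY25}, from which we take the model and the stability concept. Their analysis of an extended sorted deferred acceptance algorithm bounds the failure probability by $O((\log n)^2/n+n^{-\varepsilon})$. Under their hypotheses, our bound is $O(\log n/n^2+n^{-1-\varepsilon})$. We know of no later extension of their range of $\phi$. Our proofs do not use their lemmas or their algorithm.

Stable matchings under Mallows preferences have also been studied without complementarities. \citet{HLM23} show that there are exponentially many of them in a marriage market, and \citet{Wang26} shows that they are nearly assortative for fixed $\phi<1$. Decomposing an ordered random market at cut points is a known technique; see \citet{AHHL18} and \citet{HLM23}. Our cuts are defined for one daycare at a time. The facts we need about Mallows permutations are standard \citep[see][]{BhPe15}, and we include short proofs.

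\section{Preliminaries}

In this section, we recall the daycare market and its two stability concepts.

\subsection{Model}

There is a set $C$ of $n$ children, a set $F$ of families, and a set $D$ of $m$ daycares. Family $f$ consists of an ordered set $C_f$ of children, and these sets partition $C$. We write $C^O$ for the set of only children and $C^S$ for the set of children with siblings. The symbol $d_0\notin D$ stands for being unmatched. Daycare $d$ has an integer quota $Q_d\ge0$ and a strict priority ordering $\succ_d$ over $C$. All children are acceptable to it.

Each child $c$ has a list $D_c$ of daycares, and \emph{applies} to the members of $D_c$. A family, or a set of families, applies to $d$ if one of its children does. Family $f$ has a strict preference ordering $\succ_f$ over a nonempty set of \emph{acceptable} tuples in $\prod_{c\in C_f}(D_c\cup\{d_0\})$, all of which it prefers to $(d_0,\dots,d_0)$. It is \emph{all-or-nothing} if no acceptable tuple contains $d_0$.

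A \emph{matching} is a map $\mu:C\to D\cup\{d_0\}$. We write $\mu(d)$ for the set of children sent to $d$, and $\mu(f)$ for the tuple given to $f$.

\subsection{Fundamental Properties}

A matching is \emph{feasible} if $|\mu(d)|\le Q_d$ for all $d\in D$. It is \emph{individually rational} if each family receives an acceptable tuple or $(d_0,\dots,d_0)$. For $C'\subseteq C$, let $\Ch_d(C')$ consist of the $\min\{Q_d,|C'|\}$ highest children of $C'$ under $\succ_d$.

\begin{definition}[Stability; \citealp{SYY25}]\label{def:stable}
Let $\mu$ be feasible and individually rational. For an acceptable tuple $\bd$ of family $f$, let $C(\bd,d)$ be the set of children whom $\bd$ sends to $d$. Family $f$ \emph{blocks} $\mu$ with $\bd$ if $\bd\succ_f\mu(f)$ and
\begin{equation}\label{eq:block}
C(\bd,d)\subseteq \Ch_d\bigl((\mu(d)\setminus C_f)\cup C(\bd,d)\bigr)\qquad\text{for all }d\in D.
\end{equation}
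The matching is \emph{stable} if no family blocks it.
\end{definition}

\emph{ABH-stability} \citep{ABH14} is defined in the same way with $\mu(d)$ in place of $\mu(d)\setminus C_f$. This makes blocking harder, so every stable matching is ABH-stable. We prove existence for the stronger concept and non-existence for the weaker one.

\subsection{Non-existence of Stable Matchings}

Our lower bound is built on a well-known example, versions of which appear in \citet{KlKl05} and \citet{SYY25}.

\begin{example}\label{ex:none}
Daycares $d_1$ and $d_2$ have one seat each. A family with children $(x,y)$ accepts only $(d_1,d_2)$. An only child $z$ lists $d_1$ and then $d_2$. Let $x\succ_{d_1}z$ and $z\succ_{d_2}y$. If the family is matched, then $z$ blocks with $d_2$. Otherwise $z$ must hold $d_1$, and the family blocks. No matching is ABH-stable.
\end{example}

\section{Component Serial Dictatorship (CSD)}

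In this section, we describe the algorithm behind our analysis and give a deterministic condition for its success.

\subsection{Description of CSD}

\begin{definition}[Priority Graph]
The \emph{priority graph} $G$ has vertex set $F$. For $f\ne g$, it has an arc $f\to g$ if some $c\in C_f$ and $c'\in C_g$ apply to a common daycare $d$ with $c\succ_d c'$. A \emph{component} is a strongly connected component of $G$.
\end{definition}

CSD processes the components in a topological order, so that arcs between components point forward. Within a component, it follows a fixed tie-breaking order on $F$. Each family in turn takes its best acceptable tuple that fits into the vacant seats, and stays unmatched if there is none.

Arcs between consecutive applicants of each daycare suffice to determine reachability in $G$. For bounded families and lists, CSD therefore runs in time $O(n+m)$ once each daycare's applicants are sorted.

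\begin{lemma}\label{lem:order}
\textup{(i)} If component $S$ is processed before component $S'$, then at each daycare every applicant from $S$ outranks every applicant from $S'$.

\textup{(ii)} The output of CSD does not depend on the topological order. If no arc enters $F'\subseteq F$ from outside, then the families in $F'$ receive the same tuples as when CSD is run on $F'$ alone.
\end{lemma}

\begin{proof}
A violation of (i) would give an arc from $S'$ to $S$. For (ii), two families that apply to a common daycare are joined by an arc, so their relative order is the same in every run. A family's choice depends only on the choices of earlier families with which it shares a daycare. By induction, all runs have the same output. Finally, $F'$ is a union of components and can be processed first.
\end{proof}

\subsection{Successful Termination}

For a component $S$, let $a_d(S)$ be the number of its children who apply to $d$. Let $r_d(S)$ be the number of vacant seats at $d$ when CSD reaches $S$.

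\begin{definition}[Contested Daycare]
Daycare $d$ is \emph{contested} if $0<r_d(S)<a_d(S)$ for some component $S$ with at least two families. CSD \emph{succeeds} if no daycare is contested.
\end{definition}

\begin{theorem}\label{thm:csd}
If CSD succeeds, its output $\mu$ is the unique stable matching, and $\mu$ is Pareto efficient for the families.
\end{theorem}

\begin{proof}
Let $f$ belong to component $S$. Call an acceptable tuple of $f$, or the tuple $(d_0,\dots,d_0)$, \emph{open} if it uses at most $r_d(S)$ seats at each $d$. If $|S|\ge2$, each daycare has either no seat left or enough seats for all applicants from $S$. Hence, whatever the size of $S$, the tuple $\mu(f)$ is the best open tuple of $f$.

Let $\nu$ be any feasible, individually rational matching that agrees with $\mu$ on the components before $S$. By feasibility, $\nu(f)$ is open. By Lemma~\ref{lem:order}(i), the applicants from $f$ to $d$ rank below the $Q_d-r_d(S)$ children of $\nu(d)$ from earlier components, and above those from later components. So \eqref{eq:block}, applied to $\nu$, fails for a tuple that is not open. It holds for an open tuple, because either $S=\{f\}$ or each daycare used by the tuple has $r_d(S)\ge a_d(S)$. Thus $f$ cannot block $\nu$ if and only if $\nu(f)=\mu(f)$.

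Taking $\nu=\mu$ proves stability, and induction over the components proves uniqueness. If a feasible matching Pareto dominated $\mu$, the first family in the processing order whose tuple changed could have taken its better tuple in CSD, a contradiction.
\end{proof}

\section{Random Daycare Market}

We now describe the random market of \citet{SYY25}, with the splitting probability as a free parameter. Fix constants $K$, $L$, $\sigma\ge1$ and $\beta\in(0,1)$. Every family has at most $K$ children, and $m\ge L$. Family sizes and quotas are deterministic and otherwise arbitrary. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our results depend only on $K,L,\sigma,\beta$.

\subsection{Preferences of Families}

Let $(p_d)_{d\in D}$ be a probability distribution with $p_d\le\sigma p_{d'}$ for all $d,d'$. Independently of the others, each child samples from it, discarding repetitions, until the child has a list of $L$ daycares. An only child prefers these daycares in the order drawn. A family with siblings forms $\succ_f$ by any rule that uses only its own children's lists and private randomness. This includes the rule of \citet{SYY25}, which selects combinations at random.

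Put $\kappa=\sigma L$ and $\Lambda=KL$. Given the earlier entries of a list, each daycare $d$ not yet on it satisfies
\begin{equation}\label{eq:entry}
\frac1{\sigma m}\le\Pr[\text{the next entry is }d]\le\frac{\sigma}{m-L+1}\le\frac{\kappa}{m}.
\end{equation}

\subsection{Priorities of Daycares}

Each family with siblings is independently \emph{split} with probability $\delta\in[0,1]$. All other families are \emph{intact}. An intact family forms one unit, and each child of a split family forms a unit alone. The units are placed in \emph{slots} $1,2,\dots$ in uniformly random order. Reading off the children, in the order of $C_f$ within a unit, gives the reference ordering $\succ_0$. We call the outcome of this whole step the \emph{shuffle}. \citet{SYY25} take $\delta=n^{-1-\varepsilon}$.

\begin{definition}[Mallows Model; \citealp{Mall57}]
For $\phi\in(0,1]$, the Mallows model gives an ordering $\succ$ probability proportional to $\phi^{\mathrm{inv}(\succ)}$, where $\mathrm{inv}(\succ)$ counts the pairs on which $\succ$ and $\succ_0$ disagree.
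\end{definition}

Given the shuffle, the orderings $\succ_d$ are independent draws from this model. The shuffle and the priorities are independent of the lists and preferences. Recall that $w=\phi/((1-\phi)m)$, with $w=\infty$ for $\phi=1$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Consider a random market with arbitrary quotas.
\begin{enumerate}
\item[\textup{(a)}] If $m\ge\beta n$, then CSD succeeds with probability $1-O(w+\delta)$.
\item[\textup{(b)}] If $|C^O|\ge\beta n$, then for every $m\ge L$, CSD succeeds with probability at least $1-O(w)-n\delta$.
\end{enumerate}
In particular, under either hypothesis and with $\delta=n^{-1-\varepsilon}$, the probability that there is exactly one stable matching tends to $1$ whenever $n\to\infty$ and $m(1-\phi)\to\infty$.
\end{theorem}

A converse needs further assumptions, since a stable matching always exists if there are no siblings or if no quota can bind. Call a daycare \emph{small} if $1\le Q_d\le1/\beta$. Call the market \emph{nondegenerate} if $L\ge2$, $|C^O|\ge\beta n$, $|C^S|\ge\beta n$, at least $\beta m$ daycares are small, and all families are all-or-nothing.

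\begin{theorem}\label{thm:lower}
Consider a nondegenerate market with $\beta m\le n$ and $m$ larger than a suitable constant.
\begin{enumerate}
\item[\textup{(a)}] If $m\ge\beta n$, then with probability $\Omega(\min\{1,w+\delta\})$ no matching is ABH-stable.
\item[\textup{(b)}] If $w\le1/\beta$ and $\delta\le1/2$, then with probability $\Omega(w)$ no matching is ABH-stable.
\end{enumerate}
\end{theorem}

Part (b) shows that the term $O(w)$ in Theorem~\ref{thm:main} cannot be improved even when $m$ is much smaller than $n$. The two parts (a) together give the following.

\begin{corollary}\label{cor:iff}
In a nondegenerate market with $\beta n\le m\le n/\beta$ and $n$ large, the probability that no stable matching exists is $\Theta(\min\{1,w+\delta\})$. As $n\to\infty$, it tends to $0$ if and only if $n(1-\phi)\to\infty$ and $\delta\to0$. The same holds for ABH-stability.
\end{corollary}

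Theorem~\ref{thm:main} rests on two lemmas. In both, $w_0>0$ is a sufficiently small constant.

\begin{lemma}\label{lem:acyclic}
If $m\ge\beta n$ and $w\le w_0$, then $G$ has a directed cycle with probability $O(w+\delta)$.
\end{lemma}

\begin{lemma}\label{lem:contested}
If $|C^O|\ge\beta n$, $\delta=0$ and $w\le w_0$, then each daycare is contested with probability $O(w/m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from the lemmas]
The bounds are trivial for $w>w_0$. If $G$ is acyclic, every component is a single family, so Lemma~\ref{lem:acyclic} gives (a). Some family is split with probability at most $n\delta$. Conditioned on no split, the market is the one with $\delta=0$, and summing Lemma~\ref{lem:contested} over the daycares gives (b). The last assertion follows from Theorem~\ref{thm:csd}.
\end{proof}

\section{Formal Proof of Theorem~\ref{thm:main}}

In this section, we establish four basic estimates and then prove Lemmas~\ref{lem:acyclic} and~\ref{lem:contested}. Paths and cycles never repeat a vertex.

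\subsection{Basic Estimates}

Throughout this subsection the shuffle is fixed. Number the children $1,\dots,n$ from the top of $\succ_0$. For an ordering $\succ$, put
\[
X(i)=|\{j<i: i\succ j\}|,\qquad Y(i)=|\{j>i: j\succ i\}|.
\]
The rank of child $i$ in $\succ$ is $i-X(i)+Y(i)$. We write $X_d$ and $Y_d$ when the ordering is $\succ_d$.

\begin{lemma}\label{lem:mallows}
Let $\succ$ be drawn from the Mallows model with $\phi\in(0,1]$.
\begin{enumerate}
\item[\textup{(i)}] The variables $X(i)$ are independent, and $\Pr[X(i)\ge x]\le\phi^x$ for integers $x\ge0$. The same holds for the variables $Y(i)$.
\item[\textup{(ii)}] If $i<j$ and $j\succ i$, then $j-i\le X(j)+Y(i)$.
\item[\textup{(iii)}] The restrictions of $\succ$ to $\{1,\dots,s\}$ and to $\{s+1,\dots,n\}$ are independent Mallows orderings with dispersion $\phi$.
\item[\textup{(iv)}] Condition on the ranks of all children outside a set $P$. Then $P$ appears in reference order with probability at least $1/|P|!$. For $i<j$ in $P$, it appears in reference order with $i$ and $j$ exchanged with probability at least $\phi^{2(j-i)-1}/|P|!$.
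\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map from $\succ$ to $(X(i))_i$ is a bijection onto $\prod_i\{0,\dots,i-1\}$, and $\mathrm{inv}(\succ)=\sum_iX(i)$. So the $X(i)$ are independent truncated geometric variables. The case of $Y$ is symmetric.

(ii) Each $k$ with $i\le k<j$ satisfies $j\succ k$, or else $k\succ j\succ i$.

(iii) An ordering is determined by its two restrictions and the pattern in which they interleave. Its number of inversions is a sum of three terms, one depending on each.

(iv) Exchanging the ranks of $i<j$ leaves unchanged the total number of inversions that they form with any $k\notin[i,j]$. It changes this number by at most $2$ for each $k$ strictly between them, and it reverses the pair itself. So $\mathrm{inv}$ changes by at most $2(j-i)-1$. If the pair was inverted, none of these changes is an increase. Hence the reference order is a most likely one among the $|P|!$ arrangements, and both claims follow.
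\end{proof}

Identify each intact family with its slot. The \emph{length} of an arc or edge between intact families $f,g$ is $|f-g|$. The \emph{backward length} of a directed path or cycle is the total length of its arcs $f\to g$ with $f,g$ intact and $f>g$. For a set $T$ of families, let
\[
\rho(T)=\sum_{f\in T}\sum_{c\in C_f}\sum_{d\in D_c}\bigl(X_d(c)+Y_d(c)\bigr).
\]
In the next two lemmas, $B\ge1$ is a sufficiently large constant.

\begin{lemma}\label{lem:rho}
A directed path or cycle of $G$ with vertex set $T$ has backward length at most $\rho(T)$. If $\phi<1$, then for every fixed set $T$ of $k$ families and every $y>0$,
\[
\Pr[\rho(T)\ge y\mid\text{all lists}]\le B^k\phi^{\max\{1,\,y/4\}}.
\]
\end{lemma}

\begin{proof}
Let $c\succ_dc'$ witness an arc $f\to g$ between intact families with $f>g$. By Lemma~\ref{lem:mallows}(ii), $f-g\le c-c'\le X_d(c)+Y_d(c')$. Each family is the tail of at most one arc and the head of at most one arc. This proves the first claim.

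Given the lists, the sum $\xi$ of the $X$-terms in $\rho(T)$ has at most $\Lambda k$ independent summands. Hence $\Pr[\xi\ge1]\le\Lambda k\phi$. Each summand is dominated by a geometric variable, so $\E[\phi^{-X_d(c)/2}]\le(1-\phi)/(1-\sqrt\phi)\le2$. Markov's inequality gives $\Pr[\xi\ge y/2]\le2^{\Lambda k}\phi^{y/4}$. The same bounds hold for the sum of the $Y$-terms. If $\rho(T)\ge y$, one of the two sums is at least $y/2$, and hence also at least $1$.
\end{proof}

The \emph{application graph} of $T$ is the bipartite multigraph with an edge between $f$ and $d$ for each $f\in T$, $c\in C_f$ and $d\in D_c$. Call $T$ \emph{cyclic} if this multigraph has a cycle, where two parallel edges count as a cycle. A tree with vertex set $T$ is \emph{linked} if the two ends of each edge apply to a common daycare. These notions depend only on the lists.

\begin{lemma}\label{lem:lists}
If $G$ has a directed cycle inside $T$, then $T$ is cyclic. For a fixed tree $\tau$ on a set $T$ of $k$ families and a fixed daycare $d$,
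\begin{align*}
\Pr[\tau\text{ is linked and }T\text{ is cyclic}]&\le B^km^{-k},\\
\Pr[\tau\text{ is linked and }T\text{ applies to }d]&\le B^km^{-k},\\
\Pr[\tau\text{ is linked, }T\text{ is cyclic and }T\text{ applies to }d]&\le B^km^{-k-1}.
\end{align*}
\end{lemma}

\begin{proof}
The applications that witness the arcs of a directed cycle form a closed walk in the application graph, visiting each family of the cycle once. If every family were entered and left along the same edge, all arcs would use one daycare, whose priority ordering would contain a cycle. So some edge is traversed exactly once. That edge is not a bridge, and $T$ is cyclic.

We prove the third bound. On the event in question, root $\tau$ at a family that applies to $d$. Reveal the list entries one by one, family by family, with parents before their descendants. In the root, mark the first entry equal to $d$. In every other family, mark an entry equal to an entry of its parent.

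Apart from isolated daycares, the application graph is connected and has a cycle, so it has at least as many edges as vertices. Hence at least $k$ entries repeat an earlier value. Only $k-1$ marked entries do so, and we can mark one more repeated entry.

There are at most $k\Lambda^{2k}(k\Lambda)^2$ ways to specify the root, the $k+1$ marked entries, and the earlier entries that they repeat. For each specification, every marked entry must take a value that is known before it is revealed. By \eqref{eq:entry}, this has probability at most $(\kappa/m)^{k+1}$. For the first bound, use any root and omit its mark. For the second, omit the additional mark.
\end{proof}

Put $\lambda=\log(1/\phi)$. Since $\phi^{-m}=(1+1/(mw))^m\ge1+1/w$, we have
\begin{equation}\label{eq:lambda}
m\lambda\ge\log(1+1/w).
\end{equation}
Thus choosing $w_0$ small makes $m\lambda$ larger than any given constant. For a tree $\tau$ whose vertices are integers, let $k(\tau)$ be its number of vertices and $\ell(\tau)$ the total length of its edges.

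\begin{lemma}\label{lem:trees}
For every constant $A$, if $w_0$ is small enough and $w\le w_0$, then
\[
\sum_\tau \frac{A^{k(\tau)}}{m^{k(\tau)-1}}\;e^{3\ell(\tau)/m}\,\phi^{\max\{1,\,\ell(\tau)/40\}}=O(w).
\]
The sum is over all trees on at least two integers that contain a given integer, and the hidden constant may depend on $A$.
\end{lemma}

\begin{proof}
There are $O(1)$ trees with $\ell\le80$, and each contributes $O(\phi/m)=O(w)$. For $\ell>80$ and $m\lambda\ge480$, we have $e^{3\ell/m}\phi^{\ell/40}\le\phi\, e^{-\lambda\ell/160}$. A tree on $k$ vertices is specified by one of at most $4^k$ rooted plane trees and a nonzero integer displacement for each edge. Since $\sum_{x\ne0}e^{-\lambda|x|/160}\le320/\lambda$, the trees with $\ell>80$ contribute at most
\[
\phi\sum_{k\ge2}(4A)^k\Bigl(\frac{320}{m\lambda}\Bigr)^{k-1}=O\Bigl(\frac{\phi}{m\lambda}\Bigr)=O(w).
\]
Here we used \eqref{eq:lambda} and $\lambda\ge1-\phi$.
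\end{proof}

\subsection{Proof of Lemma~\ref{lem:acyclic}}

Fix the shuffle, and let $Z$ be the number of split families. We distinguish two kinds of directed cycle.

\medskip\noindent\textbf{Case (i): all families on the cycle are intact.}
Let $T$ be the vertex set. The backward length is half of the total length. Deleting one arc therefore leaves a linked tree $\tau$ with $T$ cyclic and $\rho(T)\ge\ell(\tau)/2\ge\ell(\tau)/10$. By Lemmas~\ref{lem:rho} and~\ref{lem:lists}, a fixed tree has these properties with probability at most $B^{2k}m^{-k}\phi^{\max\{1,\ell/40\}}$. There are at most $n$ choices for one of its vertices. By Lemma~\ref{lem:trees}, the total probability is $(n/m)\,O(w)=O(w)$.

\medskip\noindent\textbf{Case (ii): the cycle contains $j\ge1$ split families.}
By Lemmas~\ref{lem:rho} and~\ref{lem:lists}, a prescribed cycle with $k$ families and backward length $y\ge0$ is present with probability at most $(B^2/m)^k\phi^{y/4}$. The cycle consists of $j$ split families, each followed by a possibly empty run of intact families. The bound factors over these pieces. Its sum over all such cycles is at most $(B^2Z\Gamma/m)^j$, where
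\[
\Gamma=1+\sum_{u\ge1}\Bigl(\frac{B^2}{m}\Bigr)^u\sum_{i_1,\dots,i_u}\ \prod_{v=1}^{u-1}\phi^{\max\{i_v-i_{v+1},0\}/4}
\]
and $i_1,\dots,i_u$ range over distinct elements of $\{1,\dots,n\}$.

Let $\gamma=4B^2/m$. By \eqref{eq:lambda}, we may assume $\lambda\ge8\gamma$. Then
\[
\phi^{\max\{i-i',0\}/4}\le e^{-2\gamma\max\{i-i',0\}}=e^{-\gamma|i-i'|}\,e^{\gamma(i'-i)}.
\]
Along a run, the last factors telescope to at most $e^{\gamma n}$. Also $\sum_{i'\ne i}e^{-\gamma|i-i'|}\le2/\gamma=m/(2B^2)$. As $n\le m/\beta$,
\[
\Gamma\le1+\frac{B^2n}{m}\,e^{\gamma n}\sum_{u\ge1}2^{-(u-1)}=O(1).
\]
With $x=B^2Z\Gamma/m$, Case (ii) has probability at most $\min\{1,\sum_{j\ge1}x^j\}\le2x$. Since $\E Z\le n\delta$, its average over the shuffle is $O(\delta)$. This proves Lemma~\ref{lem:acyclic}.\qed

\subsection{Proof of Lemma~\ref{lem:contested}}

When $m$ is much smaller than $n$, the graph $G$ may have many cycles. A cycle matters to a daycare only while that daycare is nearly full but not yet full. We show that this state lasts for $O(m)$ slots on average, and that a relevant cycle arises with probability $O(w/m^2)$ per slot. The main difficulty is that later families can change the assignments of earlier ones, so these two events are dependent. Cuts will separate them.

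Fix a daycare $d$. All families are intact, and we number them $1,\dots,N$ by slot. A \emph{$d$-family} is one that applies to $d$. A family is \emph{loyal} if it has one child, whose first choice is $d$. Let $a(s,t)$ be the number of children in families $s+1,\dots,t$ who apply to $d$. Let $R_t$ be the number of seats left at $d$ when CSD is run on families $1,\dots,t$ alone, with $R_0=Q_d$.

\begin{definition}[Returns and Cuts]
A \emph{return} is a directed cycle of $G$ through a $d$-family, or a directed path from a family $g$ to a $d$-family $f<g$. An integer $s\in\{0,\dots,N\}$ is a \emph{cut} if no return contains both a family $\le s$ and a family $>s$. A \emph{block} is an interval $(s,b]$ between consecutive cuts.
\end{definition}

Both $0$ and $N$ are cuts, and every return lies within one block.

\begin{lemma}\label{lem:cuts}
\textup{(i)} If $s$ is a cut and $t>s$, then $R_s-a(s,t)\le R_t\le R_s$. If moreover $R_s\ge1$ and family $s+1$ is loyal, then $R_t<R_s$.

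\textup{(ii)} If $d$ is contested, then some block $(s,b]$ contains a directed cycle through a $d$-family and satisfies $1\le R_s\le a(s,b)$.
\end{lemma}

\begin{proof}
(i) Let $F'$ consist of the $d$-families $\le s$ and all families with a directed path to one of them. No arc enters $F'$, and $F'\subseteq\{1,\dots,s\}$ because $s$ is a cut. By Lemma~\ref{lem:order}(ii), the families $\le s$ take exactly $Q_d-R_s$ seats at $d$ in the run on $1,\dots,t$. The other families take at most $a(s,t)$ seats. A loyal family $s+1$ either takes a further seat or finds $d$ full, and in the latter case $R_t=0$.

(ii) Let $S$ be a component with $|S|\ge2$ and $0<r_d(S)<a_d(S)$. It contains a $d$-family $f$, which lies on a directed cycle. Let $(s,b]$ be the block of this cycle. Every other $d$-family $g$ is joined to $f$ by an arc in at least one direction. If $g\le s$, there is no path from $f$ to $g$, so $g$ lies in a component before $S$. If $g>b$, there is no path from $g$ to $f$, so $g$ lies in a component after $S$. The families $\le s$ take $Q_d-R_s$ seats, as in (i). Hence
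\[
R_s-\bigl(a(s,b)-a_d(S)\bigr)\le r_d(S)\le R_s.
\]
Together with $0<r_d(S)<a_d(S)$, this gives the claim.
\end{proof}

For $0\le s<N$, consider the \emph{tail market} on families $s+1,\dots,N$ alone. Let $b_s$ be its first cut after $s$, defined using only returns inside the tail. Put $U_s=1+a(s,b_s)$. Let $\mathcal A_s$ be the event that $b_s\ge s+2$. Let $\mathcal B_s\subseteq\mathcal A_s$ be the event that $(s,b_s]$ contains a directed cycle through a $d$-family. If $s$ is a cut of the whole market, then $(s,b_s]$ is a block of the whole market.

Let $\mathcal F_s$ record the identities, lists and preferences of families $1,\dots,s$, and the restrictions of all priorities to their children. It determines $R_s$.

\begin{lemma}\label{lem:block}
Uniformly in $s$ and in the outcome of $\mathcal F_s$,
\[
\E[U_s^3\one_{\mathcal A_s}\mid\mathcal F_s]=O(w/m),\qquad
\E[U_s^3\one_{\mathcal B_s}\mid\mathcal F_s]=O(w/m^2).
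\]
\end{lemma}

\begin{proof}
Condition also on the whole shuffle. By Lemma~\ref{lem:mallows}(iii), the tail market still has independent lists and independent Mallows priorities. We work inside it and compute $\rho$ there. After renumbering, we may assume $s=0$. Write $b=b_0$.

We first find a short tree that witnesses the event. The \emph{span} of a return is the real interval from its smallest to its largest family. On $\mathcal A_0$, none of $1,\dots,b-1$ is a cut, so the spans of the returns inside $[1,b]$ cover $[1,b]$. Choose a minimal cover. No point lies in three of its spans, since among three intervals with a common point, one is contained in the union of the other two. When treating $\mathcal B_0$, also choose one directed cycle through a $d$-family in $[1,b]$. Let $T$ be the set of families on the chosen returns. Then $\min T=1$ and $\max T=b$.

The total length of a return is at most twice its backward length. Each family lies on at most two returns of the cover. By Lemma~\ref{lem:rho}, these returns have total length at most $4\rho(T)$, and in particular $b-1\le4\rho(T)$. The additional cycle has length at most $2\rho(T)$. Now join consecutive $d$-families of $T$ by edges, at a total length of at most $b-1$. Every return contains a $d$-family, so the resulting graph on $T$ is connected. Any spanning tree $\tau$ of it is linked and satisfies
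\[
\ell(\tau)\le10\rho(T).
\]
Moreover $T$ applies to $d$, and in the case of $\mathcal B_0$ it is cyclic by Lemma~\ref{lem:lists}. Consequently,
\[
U_0^3\one_{\mathcal A_0}\le\sum_\tau\bigl(1+a(0,\max T)\bigr)^3\,
\one\{\tau\text{ is linked, }T\text{ applies to }d\}\,\one\{\rho(T)\ge\ell(\tau)/10\},
\]
where $\tau$ ranges over trees whose vertex set $T$ contains family $1$ and at least one other family. The same holds for $\mathcal B_0$ with the added requirement that $T$ is cyclic.

Fix a tree with $k$ vertices and length $\ell$. We take the expectation of its term in three steps. First, given all lists, the last indicator has mean at most $B^k\phi^{\max\{1,\ell/40\}}$ by Lemma~\ref{lem:rho}.

Second, the families in $T$ contribute at most $Kk$ to $a(0,\max T)$. There are at most $\ell$ other families in $[1,\max T]$. Their contribution is independent of the lists of $T$, and is a sum of independent indicators with total mean $\eta\le KL\kappa\ell/m$. Its third moment is at most $(1+\eta)^3$. So, given the lists of $T$, the first factor has mean $O(k^3e^{3\ell/m})$.

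Third, by Lemma~\ref{lem:lists}, the condition on the lists of $T$ has probability at most $B^km^{-k}$ for $\mathcal A_0$, and at most $B^km^{-k-1}$ for $\mathcal B_0$. Summing over $\tau$ with Lemma~\ref{lem:trees} proves both bounds.
\end{proof}

Next we bound the time that $R_t$ spends at any positive value. This sequence need not be monotone.

\begin{lemma}\label{lem:time}
Let $M=\max_{j\ge1}\sum_{t=0}^{N-1}\Pr[R_t=j]$. Then $M=O(m)$.
\end{lemma}

\begin{proof}
Fix $j\ge1$. Let $V_j$ count the indices $t<N$ such that $R_t=j$ and family $t+1$ is loyal. We bound $\E V_j$ from both sides.

By Lemma~\ref{lem:cuts}(i), at most one counted index is a cut. Any other counted index satisfies $s<t<b_s$ for some cut $s$. In that case $\mathcal A_s$ holds, and $R_s=j+i$ for some $0\le i<U_s$. At most $U_s$ counted indices belong to this $s$, since loyal families apply to $d$. Therefore
\[
V_j\le1+\sum_{s=0}^{N-1}\sum_{i\ge0}\one\{R_s=j+i\}\,\frac{U_s^3\one_{\mathcal A_s}}{(i+1)^2}.
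\]
Conditioning each term on $\mathcal F_s$ and applying Lemma~\ref{lem:block}, we obtain
\begin{equation}\label{eq:Vupper}
\E V_j\le1+O(Mw/m).
\end{equation}

Let $\pi_t$ be the fraction of one-child families among $t+1,\dots,N$. It is determined by $\mathcal F_t$. Given $\mathcal F_t$, family $t+1$ is loyal with probability $\pi_tp_d\ge\pi_t/(\sigma m)$. At least a fraction $\beta$ of all families have one child. By the inequality of \citet{Hoef63}, the mean of $u$ samples without replacement from a population in $[0,1]$ falls more than $x$ below the population mean with probability at most $e^{-2ux^2}$. Hence
\[
\sum_{t=0}^{N-1}\Pr[\pi_t<\beta/2]\le\sum_{u\ge1}e^{-\beta^2u/2}\le\frac2{\beta^2},
\]
and so
\begin{equation}\label{eq:Vlower}
\E V_j\ge\frac{\beta}{2\sigma m}\Bigl(\sum_{t=0}^{N-1}\Pr[R_t=j]-\frac2{\beta^2}\Bigr).
\end{equation}
Combining \eqref{eq:Vupper} and \eqref{eq:Vlower} and maximizing over $j$ gives $M\le O(m)+O(w)M$. Since $M\le N$ is finite, the last term can be absorbed once $w_0$ is small enough.
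\end{proof}

By Lemmas~\ref{lem:cuts}(ii), \ref{lem:block} and~\ref{lem:time},
\[
\Pr[d\text{ is contested}]
\le\sum_{j\ge1}\sum_{s=0}^{N-1}\E\Bigl[\one\{R_s=j\}\,\frac{U_s^3\one_{\mathcal B_s}}{j^3}\Bigr]
\le M\cdot O\Bigl(\frac{w}{m^2}\Bigr)\sum_{j\ge1}\frac1{j^3}
=O\Bigl(\frac wm\Bigr).
\]
This proves Lemma~\ref{lem:contested} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Formal Proof of Theorem~\ref{thm:lower}}

In this section, we find a copy of Example~\ref{ex:none} that the rest of the market cannot repair. Put $W=mw=\phi/(1-\phi)$. In both parts of the theorem,
\begin{equation}\label{eq:W}
\min\{n,W\}\le m/\beta.
\end{equation}
Let $q=\lfloor1/\beta\rfloor$ and $H=\lceil Km+2(q+1)m/\beta\rceil$. The \emph{leading applicants} of $d$ are the children who apply to $d$ and have rank at most $H$ in the ordering $\succ_d$ of $C$.

\subsection{Traps}

\begin{definition}[Trap]
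Let $f$ be a family with siblings, with first child $x$, last child $y$ and favorite tuple $\bd$. Let $\bd$ send $x$ to $d_1$ and $y$ to $d_2$, and let $D_f$ be the set of daycares to which $f$ applies. For $d\in D_f$, put $g_d=Q_d-1$ if $d$ occurs in $\bd$, and $g_d=Q_d$ otherwise. For an only child $z$, the pair $(f,z)$ is a \emph{trap} if the following hold.
\begin{enumerate}
\item[(T1)] The lists of the children of $f$ are disjoint and contain only small daycares.
\item[(T2)] The list of $z$ begins with $d_1,d_2$ and contains no other member of $D_f$.
\item[(T3)] For each $d\in D_f$, the first $g_d$ leading applicants are only children with first choice $d$, called \emph{guards}. The remaining leading applicants, in priority order, are $x,z$ if $d=d_1$, are $z,y$ if $d=d_2$, and otherwise consist of the one child of $f$ who applies to $d$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
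If all families are all-or-nothing and there is a trap, then no matching is ABH-stable.
\end{lemma}

\begin{proof}
Suppose $\mu$ is ABH-stable. A guard of $d$ is among the top $Q_d$ applicants to its first choice, so it is matched there. The daycares of $D_f$ outside $\bd$ are thus filled by guards. Hence $f$ receives $\bd$ or is unmatched.

If $\mu(f)=\bd$, then $d_1$ and $d_2$ are full without $z$, and $z$ blocks with $d_2$. If $f$ is unmatched, then $z$ must hold $d_1$, since only $Q_{d_1}-1$ children of $\mu(d_1)$ outrank $z$. In particular $z\notin\mu(d_2)$. At its daycare $d$ in $\bd$, each child of $f$ is then outranked by only $Q_d-1$ children of $\mu(d)$. So $f$ blocks with $\bd$.
\end{proof}

\subsection{Probability of a Trap}

Let $h=\lfloor\min\{\beta n,m\}/4\rfloor$, which is $\Theta(m)$ because $\beta m\le n$. There are at least $4h$ slots. Divide the first $4h$ into consecutive segments $I_1,\dots,I_4$ of $h$ slots each. The children in these slots have reference position at most $Km$. Call the shuffle \emph{rich} if $I_1$ holds at least $\beta h/4$ only children.

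Put $\Delta=\min\{h,\lceil W\rceil\}$. We consider two types of \emph{candidate} pair $(f,z)$, where $f$ has siblings and $z$ is an only child. Each type has a weight $\theta$.
\begin{description}
\item[Type 1 ($\theta=\phi$).] Family $f$ is intact and lies in $I_2$, and $z$ occupies one of the next $\Delta$ slots.
\item[Type 2 ($\theta=1$).] Family $f$ is split, its first child lies in $I_2$, its other children lie in $I_4$, and $z$ lies in $I_3$.
\end{description}

\begin{lemma}\label{lem:second}
Fix a rich shuffle and one type, and let $\Pi$ be the set of candidates of that type. Given the shuffle, a trap exists with probability $\Omega(\theta|\Pi|/m^2)$.
\end{lemma}

\begin{proof}
We apply the second moment method to the number $\Xi$ of traps in $\Pi$.

\emph{First moment.} Fix a candidate $(f,z)$. By \eqref{eq:entry}, (T1) has probability $\Omega(1)$. Given the lists and preferences of $f$, subject to (T1), condition (T2) has probability $\Omega(m^{-2})$. Condition on these data and on the list of $z$.

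Let $J=\sum_{d\in D_f}g_d\le\Lambda q$. There are $\Omega(m^J)$ ways to select disjoint sets of $g_d$ only children from $I_1$, one set for each $d\in D_f$. The events that (T3) holds with these sets as guards are disjoint. Fix one selection. With probability $\Omega(m^{-J})$, each selected child lists its designated daycare first and lists no other member of $D_f$.

For $d\in D_f$, let $P_d$ be the set of intended leading applicants, so that $|P_d|\le q+1$. A child $c\in P_d$ has rank at most $Km+Y_d(c)$. By Lemma~\ref{lem:mallows}(i) and \eqref{eq:W}, $\E Y_d(c)\le m/\beta$. By Markov's inequality, all of $P_d$ has rank at most $H$ with probability at least $1/2$. This event is determined by the ranks of the children outside $P_d$, so Lemma~\ref{lem:mallows}(iv) applies conditionally on it.

The reference order of $P_d$ satisfies (T3), except at $d_2$ for a Type 1 candidate, where $y$ and $z$ must be exchanged. Their reference positions differ by at most $K(\Delta-1)+1\le KW+1$. For $\phi<1$, the exchange therefore costs a factor of at least $\phi^{2KW+1}\ge e^{-2K}\phi$, because $W\log(1/\phi)\le1$. For $\phi=1$ it costs nothing. Since different daycares have independent priorities, all these requirements hold with probability $\Omega(\theta)$.

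Finally, condition on the priorities. Apart from $C_f$, $z$ and the selected guards, at most $\Lambda H$ children have rank at most $H$ at some daycare of $D_f$. Their lists have not been revealed, and all of them avoid $D_f$ with probability at least $(1-L\Lambda\kappa/m)^{\Lambda H}=\Omega(1)$. In that case (T3) holds. Multiplying these bounds and summing over the selections shows that $(f,z)$ is a trap with probability $\Omega(\theta/m^2)$. Thus $\E\Xi=\Omega(v)$, where $v=\theta|\Pi|/m^2$.

\emph{Second moment.} A trap is determined by the last two leading applicants of $d_1$, and also by those of $d_2$. Each of $f$ and $z$ determines $d_1$. Hence two distinct traps $(f,z)$ and $(f',z')$ have $f\ne f'$, $z\ne z'$ and $d_2\ne d_2'$.

Given the lists and preferences of $f$ and $f'$, both instances of (T2) hold with probability at most $(\kappa/m)^4$. For Type 1 we also need $X_{d_2}(z)\ge1$ and $X_{d_2'}(z')\ge1$. For $d_2\ne d_2'$ this has probability at most $\phi^2$, independently of the lists. So $\E[\Xi(\Xi-1)]=O(v^2)$.

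Since $|\Pi|\le h^2$, we have $v\le1$, and therefore $\E[\Xi^2]=O(\E\Xi)$. For nonempty $\Pi$, it follows that $\Pr[\Xi>0]\ge(\E\Xi)^2/\E[\Xi^2]=\Omega(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to average over the shuffle. Condition on the set of split families and on the slots of the members of one candidate pair, all of which lie outside $I_1$. Each slot of $I_1$ then holds an only child with probability at least $(\beta n-1)/n\ge\beta/2$. A variable in $[0,1]$ with mean at least $\beta/2$ is at least $\beta/4$ with probability at least $\beta/4$. Hence the shuffle is rich with conditional probability at least $\beta/4$, and $\E[|\Pi|\one\{\text{rich}\}]=\Omega(\E|\Pi|)$. By Lemmas~\ref{lem:trap} and~\ref{lem:second}, for either type, non-existence has probability $\Omega(\theta\,\E|\Pi|/m^2)$.

There are at least $\beta n/K$ families with siblings. Each is intact and in $I_2$ with probability at least $(1-\delta)h/n$. Given its slot, each of the next $\Delta$ slots holds an only child with probability at least $\beta$. For Type 1, this gives $\E|\Pi|=\Omega((1-\delta)m\Delta)$. Moreover $\phi\Delta=\Omega(\min\{m,W\})$. This is clear for $\phi\ge1/2$, and otherwise $\phi\Delta\ge\phi\ge W/2$. So non-existence has probability
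\[
\Omega\bigl((1-\delta)\min\{1,w\}\bigr),
\]
which proves (b).

In (a) we also have $h=\Theta(n)$. A given family with siblings is then split and placed as in Type 2 with probability $\Omega(\delta)$. Given this, each slot of $I_3$ holds an only child with probability at least $\beta$. For Type 2, we get $\E|\Pi|=\Omega(\delta m^2)$, so non-existence has probability $\Omega(\delta)$. Finally,
\[
\max\bigl\{(1-\delta)\min\{1,w\},\ \delta\bigr\}\ge\tfrac14\min\{1,w+\delta\},
\]
which proves (a).
\end{proof}

\section{Conclusion}

In the random daycare market of \citet{SYY25}, a stable matching exists with high probability as soon as $m(1-\phi)\to\infty$. Given a constant fraction of only children, this holds for any number of daycares and any quotas. In nondegenerate markets with $m=\Theta(n)$, the condition is also necessary, and we have determined the probability of non-existence up to a constant factor.

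Several questions remain open. Our lower bound uses bounded quotas, and for $m=o(n)$ it does not cover $w\to\infty$. We do not know whether the term $n\delta$ in Theorem~\ref{thm:main}(b) can be replaced by $O(\delta)$. Finally, like the original model, our analysis assumes that siblings draw their lists independently, whereas siblings in real markets often list the same daycares.

\end{document}
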